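# HOW GOOD CAN COINCIDENCE CONDITIONS BE IN MINISUM MULTIFACILITY LOCATION PROBLEMS WITH MIXED GAUGES?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sufficient conditions for all new facilities to coincide with a given fixed facility, wherever the fixed facilities lie. The loss of a condition is the safety factor in the weights that it needs in order to succeed. Fix a finite set of gauges, closed under reflection, and let $\sigma$ be the largest quotient of the best upper and lower comparison factors of two of them. A minimum cut test achieves every loss above $\sigma$. Unless P = NP, this is exactly the worst-case limit of polynomial-time tests, for every $\sigma>1$, if the dimension may be a large constant. For norms in a fixed dimension $N\ge2$, the limit lies between $c\sqrt\sigma$ and $N\sqrt\sigma$, with an absolute constant $c>0$. Three norms suffice for this lower bound, while two norms always admit every loss above 2.

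**Keywords:** Coincidence conditions, multifacility location problem, comparison factors, hardness of approximation.

Coincidence conditions reduce a multifacility location problem without using the positions of the fixed facilities. For mixed gauges, Fliege [9] gave such conditions in the form of functional inequalities. He then replaced the gauges by precomputed comparison factors, and showed by example that this loses information. This paper determines how much of that information an efficient condition can recover in the worst case. The upper bounds are in Section 3. The main results are the matching lower bounds, Theorems 4.2 and 4.5. In both, the gauges and the dimension are fixed before the network is given, so any preprocessing of the gauges is free.

## 1 Preliminaries

### 1.1 Gauges and Their Comparison

A *gauge* on $\mathbb R^N$ is a finite, convex, positively homogeneous function $\gamma$ that is positive outside the origin. Its reflection is $\overline\gamma(x):=\gamma(-x)$. Throughout, $\Gamma$ is a finite nonempty set of gauges on $\mathbb R^N$, closed under reflection. The *best lower and upper comparison factors* [9] of $\gamma$ and $\gamma'$ are the minimum $\alpha$ and the maximum $\beta$ of $\gamma'(x)/\gamma(x)$ over $x\ne0$.

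**Definition 1.1 (Spread)** *The* spread *$\sigma=\sigma(\Gamma)$ is the largest value of $\beta/\alpha$ over all pairs from $\Gamma$. Equivalently, it is the least number with*
$$\gamma(x)\gamma'(y)\le\sigma\,\gamma(y)\gamma'(x)\qquad(\gamma,\gamma'\in\Gamma,\ x,y\in\mathbb R^N).\tag{1}$$

If $\nu\le\gamma\le\kappa\nu$ for some gauge $\nu$ and all $\gamma\in\Gamma$, then $\sigma\le\kappa^2$.

### 1.2 Graphs and Hard Problems

Three published results will be used. The first is the level set form of the existence of explicit expanders; see, for instance, [5].

**Theorem 1.2** *There are constants $d_0$ and $C_0\ge1$ and a polynomial-time construction, for every $n$, of a simple graph $X_n$ on $n$ nodes with degrees at most $d_0$, such that every $t\in\mathbb R^n$ with mean $\bar t$ satisfies*
$$\sum_v|t_v-\bar t|\le C_0\sum_{vw\in X_n}|t_v-t_w|.\tag{2}$$

The second follows from the PCP theorem [1] and parallel repetition [17], applied to formulas with boundedly many occurrences of each variable as in [7].

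**Theorem 1.3** *For every $\delta>0$ there are a finite alphabet $\Sigma$ and an integer $d$ with the following property. Consider systems of constraints, each on two distinct $\Sigma$-valued variables, with every variable in at most $d$ constraints. It is NP-hard to distinguish satisfiable systems from those in which no assignment satisfies more than a fraction $\delta$ of the constraints.*

The third is due to Berman and Karpinski [2].

**Theorem 1.4** *There are constants $0<a_0<a_1$ such that it is NP-hard to distinguish 3-regular graphs on $n$ nodes with maximum cut at least $a_1n$ from those with maximum cut at most $a_0n$.*

## 2 Formulation of the Problem

A *network over $\Gamma$* is a directed graph $(A\cup V,E)$ with fixed facilities $A$, new facilities $V$ and a *root* $r\in A$. Each edge $e$ has a rational weight $\omega_e>0$ and a gauge $\gamma_e\in\Gamma$. Parallel edges are allowed. Loops and edges within $A$ contribute constants and are omitted. Given positions $x_a\in\mathbb R^N$ $(a\in A)$, one minimizes
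$$\Psi(x):=\sum_{e=(f,g)\in E}\omega_e\gamma_e(x_f-x_g)$$
over $x=(x_v)_{v\in V}\in(\mathbb R^N)^V$. We always take $x_r=0$.

An edge is *inner* if both ends lie in $V\cup\{r\}$, and *outer* otherwise. These edges form the sets $E_{\rm in}$ and $E_{\rm out}$. By reflecting gauges, we direct every outer edge towards $V$. Put $z_e:=x_f-x_g$ for an inner edge $e=(f,g)$, and $z_e:=x_w$ for an outer edge $e=(a,w)$. The functions
$$I(x):=\sum_{e\in E_{\rm in}}\omega_e\gamma_e(z_e),\qquad O(x):=\sum_{e\in E_{\rm out}}\omega_e\gamma_e(z_e)$$
do not depend on the positions of the fixed facilities.

**Definition 2.1 (Margin)** *A network* collapses *if $x=0$ is a minimum of $\Psi$ for all positions $x_a$ $(a\neq r)$. Its* margin *$m\in[0,\infty]$ is the supremum of all $t\ge0$ such that it collapses when the outer weights are multiplied by $t$.*

Since $I\ge0$, these values of $t$ form a closed interval starting at $0$. So a network collapses if and only if $m\ge1$. By continuity, requiring distinct positions for the fixed facilities would not change the definition.

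**Definition 2.2 (Loss)** *A* coincidence condition *for $\Gamma$ is a set of collapsing networks over $\Gamma$. It has* loss *$\rho$ if it contains every network over $\Gamma$ with $m\ge\rho$.*

For $S\subseteq V$ and $y\in\mathbb R^N$, let $y1_S$ be the family that places $S$ at $y$ and $V\setminus S$ at $0$. Denote by $C(t,y)$ the statement
$$t\,O(y1_S)\le I(y1_S)\qquad\text{for all }S\subseteq V.\tag{3}$$
The right side is the capacity of a cut. An inner edge contributes $\omega_e\gamma_e(y)$ if it leaves $S$, and $\omega_e\overline{\gamma_e}(y)$ if it enters $S$.

**Lemma 2.3**

1. *If $tO(x)\le I(x)$ for all $x$, then $m\ge t$. The converse holds if every $a\in A\setminus\{r\}$ lies on only one edge.*
2. *If $m\ge t$, then $C(t,y)$ holds for all $y$.*

**Proof:** Multiply the outer weights by $t$. For an outer edge $(a,w)$ we have $\gamma_e(x_a)-\gamma_e(x_a-x_w)\le\gamma_e(x_w)$. Hence $\Psi(x)-\Psi(0)\ge I(x)-tO(x)$. Equality holds if $x_a=x_w$ for every outer edge $(a,w)$, which gives the converse in part 1. Equality also holds if $x=y1_S$ and $x_a=y$ for all $a\ne r$, which gives part 2. □

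## 3 Conditions for Coincidence

For a single metric, conditions on the weights were given by Juel and Love [12] and by Lefebvre, Michelot and Plastria [15]. Exact optimality conditions for given positions are due to Plastria [16], and mixed gauges are treated in [9, 10]. A polynomial-time detector is the subject of the report [11], whose text I have not seen. The level set argument in the next lemma is standard, and no novelty is claimed for the case of one norm.

**Lemma 3.1** *If $C(t,y)$ holds, then for every gauge $\mu$ and every $x$,*
$$t\sum_{e\in E_{\rm out}}\omega_e\gamma_e(y)\mu(z_e)\le\sum_{e\in E_{\rm in}}\omega_e\max\{\gamma_e(y)\mu(z_e),\ \overline{\gamma_e}(y)\mu(-z_e)\}.\tag{4}$$

**Proof:** Apply (3) to $S_h:=\{v\mid\mu(x_v)>h\}$ and integrate over $h>0$. An inner edge $e=(f,g)$ leaves $S_h$ on an interval of length $(\mu(x_f)-\mu(x_g))^+\le\mu(z_e)$. It enters $S_h$ on an interval of length $(\mu(x_g)-\mu(x_f))^+\le\mu(-z_e)$. At least one of these lengths is zero. □

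**Theorem 3.2** *A network over $\Gamma$ collapses in each of the following cases.*

1. *$C(\sigma,y)$ holds for one $y\ne0$.*
2. *$\Gamma$ consists of norms, and $C(N\sqrt\sigma,y)$ holds for all $y$.*
3. *$\Gamma$ consists of two norms, and $C(2,y)$ holds for all $y$.*

**Proof:** Fix $x$. By Lemma 2.3 it suffices to show $O(x)\le I(x)$.

*Case 1.* Put $\mu:=\max_{\gamma\in\Gamma}\gamma/\gamma(y)$. By (1),
$$\frac{\gamma(y)}{\sigma}\,\mu\le\gamma\le\gamma(y)\,\mu\qquad(\gamma\in\Gamma).\tag{5}$$
So the left side of (4) is at least $\sigma O(x)$, and the right side is at most $\sigma I(x)$.

*Case 2.* Let $t:=N\sqrt\sigma$. For edge sets $E',E''$ define the symmetric expression
$$\langle E',E''\rangle:=\sum_{e\in E'}\sum_{f\in E''}\omega_e\omega_f\,\gamma_e(z_f)\gamma_f(z_e).$$
For norms, the two terms in the maximum in (4) agree. Use (4) with $y=z_f$ and $\mu=\gamma_f$, multiply by $\omega_f$, and sum over $f\in E''$. This gives $t\langle E_{\rm out},E''\rangle\le\langle E_{\rm in},E''\rangle$. Taking $E''=E_{\rm out}$ and then $E''=E_{\rm in}$, and using (1), we obtain
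$$t^2\langle E_{\rm out},E_{\rm out}\rangle\le\langle E_{\rm in},E_{\rm in}\rangle\le\sigma I(x)^2.$$

It remains to prove $O(x)^2\le N^2\langle E_{\rm out},E_{\rm out}\rangle$. Discard the outer edges with $z_e=0$. For the others, put $h_e:=\omega_e\gamma_e(z_e)$ and choose a linear form $\ell_e$ with $|\ell_e|\le\omega_e\gamma_e$ and $\ell_e(z_e)=h_e$. The matrix $P_{ef}:=\ell_e(z_f)\ell_f(z_e)$ is an entrywise product of two matrices of rank at most $N$, so its rank is at most $N^2$.

Let $p_e:=\sum_f|P_{ef}|$. All eigenvalues of $(P_{ef}/p_e)$ have modulus at most 1. Its trace $\sum_eh_e^2/p_e$ is therefore at most $N^2$. By the Cauchy–Schwarz inequality,
$$O(x)^2=\Big(\sum_eh_e\Big)^2\le N^2\sum_ep_e\le N^2\langle E_{\rm out},E_{\rm out}\rangle.$$

*Case 3.* Let $\Gamma=\{\gamma_1,\gamma_2\}$, and let $y_i$ maximize $\gamma_i/\gamma_{3-i}$, with $\gamma_i(y_i)=1$. Then $\gamma(y_i)\gamma_i\le\gamma$ for both $\gamma\in\Gamma$. By (4) with $y=y_i$ and $\mu=\gamma_i$, the edges with norm $\gamma_i$ contribute at most $I(x)/2$ to $O(x)$. Add these two estimates. □

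By (5), case 1 uses only one comparison gauge and its comparison factors. It is a cut version of condition (10) in [9]. The rank estimate in case 2 combines an inequality of Fan and Hoffman [6] with the entrywise product used for fooling sets in [4].

**Corollary 3.3** *For fixed $\Gamma$ there is a polynomial-time coincidence condition with loss $\rho$ whenever $\rho>\sigma$. For norms, $\rho>N\sqrt\sigma$ also suffices. For two norms, $\rho>2$ suffices.*

**Proof:** Let $t<\rho$ be the relevant constant in Theorem 3.2. Choose $\eta>0$ and a rational $t'$ with $(1+\eta)t\le t'\le\rho/(1+\eta)$. By compactness, there is a finite list of positive rational vectors $(g_\gamma)_{\gamma\in\Gamma}$ such that each Euclidean unit vector $y$ satisfies
$$g_\gamma\le\gamma(y)\le(1+\eta)g_\gamma\qquad(\gamma\in\Gamma)$$
for some member of the list. Delete members that serve no $y$.

For each member, test (3) with $t'$ in place of $t$ and $g_\gamma$ in place of $\gamma(y)$. This is one minimum cut computation. If all tests succeed, then $C(t,y)$ holds for all $y$, and the network collapses. If $m\ge\rho$, all tests succeed by Lemma 2.3. □

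## 4 Lower Bounds

**Definition 4.1** *Let $\rho\ge1$. The set $\Gamma$ is* $\rho$-hard *if some polynomial-time map sends satisfiable Boolean formulas to networks over $\Gamma$ with $m<1$, and unsatisfiable formulas to networks over $\Gamma$ with $m\ge\rho$.*

For such a set, every coincidence condition with loss $\rho$ is coNP-hard. It is not in P unless P = NP, and it has no polynomially checkable certificates unless NP = coNP.

The closest hardness results known to me concern containment of zonotopes and related bodies [13, 14]. They amount to inequalities between norms whose description and dimension belong to the input. Here only the network belongs to the input.

In all networks below, each outer edge has its own fixed facility. Thus $m=\inf_{O(x)>0}I(x)/O(x)$ by Lemma 2.3.

### 4.1 Comparison Factors Cannot Be Improved

**Theorem 4.2** *For all $1\le\rho<s$ there are a dimension $N$ and a finite $\rho$-hard set $\Gamma$ of rational polyhedral norms on $\mathbb R^N$ with $\sigma(\Gamma)\le s$.*

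The norms are built from the conflict graph of partial assignments, a device from [8]. Fix $\kappa>1$, an alphabet $\Sigma$ and an integer $q$. Let $B$ be the set of nonempty partial maps from the *colours* $\{1,\dots,q\}$ to $\Sigma$. Two maps *conflict* if they take different values at a common colour. On $\mathbb R^B$ define the norm
$$\nu(y):=\max_Q\Big(\sum_{b\in Q}y(b)^2\Big)^{1/2},$$
where $Q$ runs over all sets of pairwise conflicting maps, including singletons. If no two maps in the support of $y$ conflict, then $\nu(y)=\|y\|_\infty$.

For $\tau\in B$, let $y^\tau$ agree with $y$ on the maps extending $\tau$ and vanish elsewhere. Setting coordinates to zero does not increase $\nu$. For every colour $c$,
$$\sum_{k\in\Sigma}\nu(y^{c\mapsto k})^2\le\nu(y)^2.\tag{6}$$
Indeed, choose a maximizing set for each summand among the extensions of $c\mapsto k$. The union of these sets is again pairwise conflicting.

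For $T\subseteq B$ put $\varphi_T(y):=\max_{\tau\in T}\nu(y^\tau)$, with $\varphi_\emptyset:=0$.

**Lemma 4.3** *For every $T\subseteq B$ there are norms $\gamma_T^{\rm in}$ and $\gamma_T^{\rm out}$, both between $\nu$ and $\kappa\nu$, with the following properties.*

1. *If $y=y^\tau$ for some $\tau\in T$, then $\gamma_T^{\rm in}(y)=\nu(y)$ and $\gamma_T^{\rm out}(y)=\kappa\nu(y)$.*
2. *If $\varphi_T(y)\le\nu(y)/\kappa$, then $\gamma_T^{\rm in}(y)=\kappa\nu(y)$ and $\gamma_T^{\rm out}(y)=\nu(y)$.*

**Proof:** The norm $\gamma_T^{\rm out}:=\max\{\nu,\kappa\varphi_T\}$ has the stated properties. Let $\gamma_T^{\rm in}$ be the pointwise maximum of all linear forms $\ell$ with
$$\ell(u)\le\kappa\nu(u),\qquad\ell(u^\tau)\le\nu(u^\tau)\qquad(u\in\mathbb R^B,\ \tau\in T).$$
This set of forms is compact and symmetric, and it contains every $\ell\le\nu$. So $\gamma_T^{\rm in}$ is a norm between $\nu$ and $\kappa\nu$, and property 1 holds.

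For property 2, let $y\ne0$, let $Q$ attain $\nu(y)$, and put
$$\ell(u):=\frac{\kappa}{\nu(y)}\sum_{b\in Q}y(b)u(b).$$
The Cauchy–Schwarz inequality gives $\ell\le\kappa\nu$. For $\tau\in T$ it also gives $\ell(u^\tau)\le\kappa\nu(y^\tau)\nu(u^\tau)/\nu(y)\le\nu(u^\tau)$. Hence $\gamma_T^{\rm in}(y)\ge\ell(y)=\kappa\nu(y)$. □

**Proof of Theorem 4.2:**

*Step 1: the constants.* Choose $\kappa>1$ with $\rho<\kappa^2<s$. Choose $\eta\in(0,1)$ so small that
$$m_0:=\frac{1+\eta}{\kappa}\qquad\text{and}\qquad m_1:=\frac{\kappa(1-\eta)}{1+\kappa\eta}$$
satisfy $m_1>\rho m_0$. Take $\Sigma$ and $d$ from Theorem 1.3 with $\delta:=\eta/(81\kappa^4)$. Put
$$C:=4\kappa+C_0,\qquad D:=\lceil(\kappa+\kappa^2)C\rceil,\qquad\Delta:=2d+d_0,$$
$$R:=\lceil D\Delta/\eta\rceil,\qquad q:=2d(\Delta+1)^{4R}+1.$$
Let $\Gamma$ consist of $\nu$ and all norms from Lemma 4.3. Then $N=|B|$ and $\sigma(\Gamma)\le\kappa^2$. All these objects depend only on $\rho$ and $s$.

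*Step 2: the network.* Given a system as in Theorem 1.3, let $V$ be its set of constraints and $n:=|V|$. Let $H$ be the simple graph on $V$ consisting of $X_n$ and all pairs of constraints that share a variable. Its degrees are at most $\Delta$.

Give each variable $i$ a colour $c(i)$, so that distinct variables occurring in constraints at $H$-distance at most $4R$ have different colours. The greedy algorithm needs at most $q$ colours. For a constraint $w$ on variables $i,j$, let $T_w\subseteq B$ consist of the maps with domain $\{c(i),c(j)\}$ that encode a pair satisfying $w$.

The network has the following edges:

- for each $w\in V$, an inner edge $(w,r)$ with weight 1 and norm $\gamma^{\rm in}_{T_w}$;
- for each $w\in V$, an outer edge $(a_w,w)$ with weight 1 and norm $\gamma^{\rm out}_{T_w}$;
- the edges of $H$, directed arbitrarily, with weight $D$ and norm $\nu$.

*Step 3: a satisfiable system gives $m\le m_0$.* Let $\pi$ be a satisfying assignment. For $u\in V$, let $b_u\in B$ be the map $c(i)\mapsto\pi(i)$, where $i$ runs over the variables of the constraints within distance $R$ of $u$. These variables have different colours, so $b_u$ is well defined. Put
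$$x_w(b):=\max\Big(\{0\}\cup\{1-\operatorname{dist}_H(u,w)/R\mid u\in V,\ b_u=b\}\Big).$$
Then $\|x_w\|_\infty=1$, and $\|x_w-x_{w'}\|_\infty\le1/R$ for every edge $ww'$ of $H$.

The supports of $x_w$ and $x_{w'}$ consist of maps $b_u$ with $\operatorname{dist}_H(u,w)\le R$. These involve only variables of constraints within distance $2R$ of $w$. Such variables have different colours, so no two of the maps conflict. Therefore
$$\nu(x_w)=1,\qquad\nu(x_w-x_{w'})\le1/R.$$
Every map in the support of $x_w$ extends the element of $T_w$ given by $\pi$. Property 1 of Lemma 4.3 now yields
$$O(x)=\kappa n,\qquad I(x)\le n+D\Delta n/R\le(1+\eta)n.$$

*Step 4: if at most $\delta n$ constraints can be satisfied, then $m\ge m_1$.* Let $x$ be arbitrary, and put
$$t_w:=\nu(x_w),\qquad\Lambda:=\sum_wt_w,\qquad J:=\sum_{ww'\in H}\nu(x_w-x_{w'}).$$
Call $w$ *marked* if $\varphi_{T_w}(x_w)>t_w/\kappa$. Call it *rough* if $\nu(x_w-x_{w'})>t_w/(2\kappa)$ for some neighbour $w'$ in $H$. The sum of $t_w$ over the rough nodes is at most $4\kappa J$.

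We claim that at most $\eta n$ nodes are marked but not rough. For each variable $i$, choose a constraint $w(i)$ containing it, and put
$$L_i:=\{k\in\Sigma\mid\nu(x_{w(i)}^{c(i)\mapsto k})>t_{w(i)}/(3\kappa)\}.$$
By (6), $|L_i|\le9\kappa^2$. Let $w$ be marked but not rough, and choose $\tau\in T_w$ with $\nu(x_w^\tau)>t_w/\kappa$. If $i$ is a variable of $w$, then $w':=w(i)$ is equal or adjacent to $w$. Hence $t_{w'}\le\frac32t_w$, and
$$\nu(x_{w'}^{c(i)\mapsto\tau(c(i))})\ge\nu(x_{w'}^\tau)\ge\nu(x_w^\tau)-\nu(x_w-x_{w'})>\frac{t_w}{2\kappa}\ge\frac{t_{w'}}{3\kappa}.$$
So $\tau(c(i))\in L_i$ for both variables of $w$.

Now assign to each variable $i$, independently, a uniformly random element of $L_i$, or any value if $L_i$ is empty. Every marked node that is not rough is satisfied with probability at least $1/(81\kappa^4)$. There are thus at most $81\kappa^4\delta n=\eta n$ such nodes, as claimed.

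Since $|t_w-t_{w'}|\le\nu(x_w-x_{w'})$, inequality (2) bounds the sum of $t_w$ over these nodes by $\eta\Lambda+C_0J$. The sum $U$ of $t_w$ over all marked nodes therefore satisfies $U\le\eta\Lambda+CJ$. Property 2 of Lemma 4.3 applies at every unmarked node, so
$$O(x)\le\Lambda+\kappa U\le(1+\kappa\eta)\Lambda+\kappa CJ,$$
$$I(x)\ge\kappa(\Lambda-U)+DJ\ge\kappa(1-\eta)\Lambda+\kappa^2CJ.$$
As $m_1\le\kappa$, it follows that $m_1O(x)\le I(x)$.

*Step 5: rounding and scaling.* Choose $\varepsilon>0$ with $(1+\varepsilon)^2\kappa^2\le s$ and $(1+\varepsilon)^2\rho m_0<m_1$. Replace each $\gamma\in\Gamma$ by a rational polyhedral norm between $\gamma$ and $(1+\varepsilon)\gamma$. The spread is then at most $s$, and margins change by a factor of at most $1+\varepsilon$. Finally, multiply the outer weights by a fixed rational number strictly between $(1+\varepsilon)m_0$ and $m_1/((1+\varepsilon)\rho)$. The two cases become $m<1$ and $m\ge\rho$. □

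### 4.2 Three Norms in the Plane

The dimension in Theorem 4.2 is very large. Some growth is necessary: if P ≠ NP, Corollary 3.3 forces $N\ge\rho/\sqrt s$. We now show that the order $\sqrt\sigma$ in that corollary is already optimal in the plane.

The next lemma uses tensor products to amplify a gap, as is customary for matrix norms [3]. Here all intermediate tensors are kept as variables. As a result, the constants $c_1$ and $C_1$ do not depend on the gap.

**Lemma 4.4** *There are absolute constants $c_1\in(0,1]$ and $C_1\in\mathbb N$ with the following property. For each fixed $\kappa\ge1$, a 3-regular graph on $n$ nodes can be turned in polynomial time into an integer matrix $M$, with absolute row and column sums at most $C_1$, such that:*

1. *if the maximum cut is at least $a_1n$, then $\|M\zeta\|_1\le\|\zeta\|_1/\kappa$ for some $\zeta\ne0$;*
2. *if the maximum cut is at most $a_0n$, then $\|M\zeta\|_1\ge c_1\|\zeta\|_1$ for all $\zeta$.*

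**Proof:** For $u=(u'_v,u''_v)_v\in\mathbb R^{2n}$ put $t_v:=u'_v+u''_v$ and $p_v:=u'_v-u''_v$. Then $\|u\|_1=\sum_v\max\{|t_v|,|p_v|\}$. Let $Pu\in\mathbb R^{5n/2}$ list the numbers $3t_v$ and the differences $p_v-p_w$ along the edges of the given graph. Let $Ku$ list the differences $t_v-t_w$ along the edges of $X_n$. Put $\lambda_i:=3+2a_i$ for $i=0,1$.

In case 1, take all $t_v=1$ and let $p_v=\pm1$ describe a maximum cut. This gives a vector $u\ne0$ with
$$Ku=0,\qquad\|Pu\|_1\ge\lambda_1\|u\|_1.\tag{7}$$

In case 2, every $u$ satisfies
$$\|Pu\|_1\le\lambda_0\|u\|_1+3C_0\|Ku\|_1.\tag{8}$$
To see this, truncate all $p_v$ to $[-|\bar t|,|\bar t|]$. By convexity, the truncated values have total absolute difference at most $2a_0n|\bar t|\le2a_0\|u\|_1$ along the edges. Hence
$$\|Pu\|_1\le2a_0\|u\|_1+3\sum_v\big(|t_v|+(|p_v|-|\bar t|)^+\big).$$
Each summand is at most $\max\{|t_v|,|p_v|\}+|t_v-\bar t|$, so (2) gives (8).

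Fix positive integers $g,h$ with $\lambda_0<g/h<\lambda_1$, and choose $L\ge1$ with $(h\lambda_1/g)^L\ge\kappa$. The variables are $\zeta=(\zeta^0,\dots,\zeta^L)$, where
$$\zeta^j\in(\mathbb R^{5n/2})^{\otimes j}\otimes(\mathbb R^{2n})^{\otimes(L-j)}.$$
Let $P_j$ and $K_j$ apply $P$ and $K$ in tensor factor $j+1$. Define $M\zeta$ as the list
$$\zeta^0,\qquad g\zeta^{j+1}-hP_j\zeta^j,\qquad K_j\zeta^j\qquad(0\le j<L).$$
For fixed $\kappa$, the matrix has polynomial size. Its absolute row and column sums are bounded independently of $n$ and $L$.

In case 1, take $\zeta^j:=(hPu/g)^{\otimes j}\otimes u^{\otimes(L-j)}$ with $u$ from (7). Then $\|M\zeta\|_1=\|u\|_1^L\le\|\zeta^L\|_1/\kappa$.

In case 2, put $\theta:=h\lambda_0/g<1$. Applying (8) to every fibre in factor $j+1$, and using $3h<g$, gives
$$\|\zeta^{j+1}\|_1\le\theta\|\zeta^j\|_1+C_0\|K_j\zeta^j\|_1+\|g\zeta^{j+1}-hP_j\zeta^j\|_1.$$
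Sum over $j$ and add $\|\zeta^0\|_1$. We get $\|\zeta\|_1\le\theta\|\zeta\|_1+C_0\|M\zeta\|_1$, so $c_1:=(1-\theta)/C_0$ works. □

**Theorem 4.5** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $s\ge c^{-2}$, some set $\Gamma$ of three rational polyhedral norms on $\mathbb R^N$ has $\sigma(\Gamma)\le s$ and is $c\sqrt s$-hard.*

**Proof:** First let $N=2$ and $\kappa:=\lfloor\sqrt s\rfloor$. Let $\ell_1,\ell_2$ be the coordinate functions, and put
$$\ell_3:=-\ell_1-\ell_2,\qquad\nu:=\max_j|\ell_j|,\qquad\gamma_j:=\max\{\nu,\kappa|\ell_j|\}\quad(j=1,2,3).$$
These norms lie between $\nu$ and $\kappa\nu$, so their spread is at most $s$. An edge with norm $\gamma_j$ has *type* $j$. The *defect* of an inner edge $e$ of type $j$ is $|\ell_j(z_e)|$.

*The network.* Take $M$ from Lemma 4.4. All weights are 1. For each column $i$, create a new facility $v_i$, with an outer edge of type 1 and an edge of type 2 to $r$.

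Write each nonzero row as $\sum_{k=1}^h\epsilon_k\zeta_{i_k}$, where $\epsilon_k=\pm1$ and $h\le C_1$ is its absolute sum. For this row create new facilities $p_k,q_k$ on a closed path
$$r,\ p_1,\ q_1,\ \dots,\ p_h,\ q_h,\ r.$$
The edges $p_kq_k$ have type 3, and the other edges of the path have type 2. For each $k$, add two edges of type 1. These are $p_kv_{i_k}$ and $q_kr$ if $\epsilon_k=1$, and $p_kr$ and $q_kv_{i_k}$ if $\epsilon_k=-1$. The row thus has $4h+1\le5C_1$ edges.

*Case 1 of Lemma 4.4.* Put $x_{v_i}:=(\zeta_i,0)$, so that $O(x)=\kappa\|\zeta\|_1$. Any two of the forms $\ell_j$ are independent. We can therefore place $p_1,q_1,\dots,p_h,q_h$ successively so that every edge of the row has defect zero, except for the last edge of the path. Then
$$\ell_2(x_{q_k})=\sum_{l\le k}\epsilon_l\zeta_{i_l},$$
and the last defect is the absolute value of the row at $\zeta$.

At these nodes, each $\ell_j$ equals, up to sign, zero, a term of the row, or a partial sum of the row. So every edge of the row has $\nu$-length at most $2\sum_k|\zeta_{i_k}|$. Using $\gamma_j\le\nu+\kappa|\ell_j|$ and the bound on the column sums, we find
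$$I(x)\le\|\zeta\|_1+10C_1^2\|\zeta\|_1+\kappa\|M\zeta\|_1\le C_2\|\zeta\|_1,$$
where $C_2:=10C_1^2+2$. Hence $m\le C_2/\kappa$.

*Case 2 of Lemma 4.4.* Let $x$ be arbitrary and put $\zeta_i:=\ell_1(x_{v_i})$. We have
$$\ell_2(x_{q_k}-x_{p_k})=\ell_1(x_{p_k})-\ell_1(x_{q_k})+\ell_3(x_{p_k}-x_{q_k}).$$
This differs from $\epsilon_k\zeta_{i_k}$ by at most the sum of the defects of $p_kq_k$ and its two adjacent edges of type 1. The increments of $\ell_2$ around the closed path sum to zero. So the total defect of the row is at least $|\sum_k\epsilon_k\zeta_{i_k}|$. It follows that
$$I(x)\ge\kappa\Big(\|M\zeta\|_1+\sum_i|\ell_2(x_{v_i})|\Big)\ge c_1\kappa\sum_i\nu(x_{v_i})\ge c_1O(x).$$
Hence $m\ge c_1$.

Now multiply the outer weights by $2C_2/\kappa$. The two cases become $m\le1/2$ and $m\ge c\sqrt s$, with $c:=c_1/(4C_2)$. Theorem 1.4 completes the proof for $N=2$.

For $N>2$, put $y:=(1,0)$ and use the norms $\gamma_j(\xi)+\gamma_j(y)\|\xi'\|_1$ on $\mathbb R^2\times\mathbb R^{N-2}$. The best comparison factors do not change. Each additional coordinate $(t_v)_v$ contributes to $I$ and $O$ exactly as the planar family $(t_vy)_v$ does. So the margins do not change either. □

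The networks can be made simple by subdividing parallel inner edges, keeping weight and norm on both halves. By the triangle inequality, this preserves the margin. If P ≠ NP, Corollary 3.3 shows that two norms would not suffice in Theorem 4.5.

### 4.3 Recursive Conditions and Set-Trees

The conditions in [9, 12] can be applied recursively, establishing a few coincidences at a time. The lower bounds extend to a single such step.

**Corollary 4.6** *Let $\Gamma$ be $\rho$-hard and assume P ≠ NP. Consider a polynomial-time algorithm that, given a network over $\Gamma$, either reports nothing or reports two distinct nodes $f,g\in V\cup\{r\}$. Suppose that every report is correct: for all positions of the fixed facilities, some minimum has $x_f=x_g$. Then the algorithm reports nothing on some network with $V\ne\emptyset$ and $m\ge\rho$.*

**Proof:** Suppose otherwise. Given a network, repeatedly run the algorithm and merge the reported pair. For all positions, a merge preserves the optimal value, apart from the constant terms that are dropped. So the original network collapses if all of $V$ is eventually merged into $r$. A merge only restricts the feasible set to a subspace containing $x=0$, so it does not decrease the margin. Hence all of $V$ is merged into $r$ whenever $m\ge\rho$. This is a polynomial-time coincidence condition with loss $\rho$, a contradiction. □

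**Remark 4.7** For a fixed set of rational polyhedral norms, the attraction inequality of [9] needs to be checked at only finitely many vectors. A sequence of attraction set-trees that merges $V$ into $r$ is therefore a polynomially checkable certificate. Unless NP = coNP, the losses in Theorems 4.2 and 4.5 are unavoidable for such sequences, even with unlimited time to choose the trees and the comparison gauges.

The lower bounds concern the worst set of gauges with a given spread, and particular sets may admit better conditions. For asymmetric gauges in a fixed dimension $N\ge2$, the results above place the worst-case loss only between $c\sqrt\sigma$ and $\sigma$.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[2] P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP*, LNCS 1644, pages 200–209, 1999.

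[3] A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. In *Proceedings of SODA*, 2011.

[4] M. Dietzfelbinger, J. Hromkovič, and G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science*, 168:39–51, 1996.

[5] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[6] K. Fan and A. J. Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. *National Bureau of Standards Applied Mathematics Series*, 39:117–130, 1954.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

[9] J. Fliege. Some new coincidence conditions in minisum multifacility location problems with mixed gauges. Fachbereich Mathematik, University of Dortmund.

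[10] J. Fliege. Nondifferentiability detection and dimensionality reduction in minisum multifacility location problems. *Journal of Optimization Theory and Applications*, 94, 1997.

[11] J. Fliege, C. Michelot, and F. Plastria. A polynomial time coincidence detector for multifacility location problems. *Ergebnisberichte Angewandte Mathematik*, 1998.

[12] H. Juel and R. F. Love. Sufficient conditions for optimal facility locations to coincide. *Transportation Science*, 14:125–129, 1980.

[13] A. Kulmburg and M. Althoff. On the co-NP-completeness of the zonotope containment problem. *European Journal of Control*, 62:84–91, 2021.

[14] A. Kulmburg, L. Schäfer, and M. Althoff. Approximability of the containment problem for zonotopes and ellipsotopes. arXiv:2404.11185, 2024.

[15] O. Lefebvre, C. Michelot, and F. Plastria. Sufficient conditions for coincidence in minisum multifacility location problems with a general metric. *Operations Research*, 39:437–442, 1991.

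[16] F. Plastria. When facilities coincide: exact optimality conditions in multifacility location. *Journal of Mathematical Analysis and Applications*, 169:476–498, 1992.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.
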